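# A One-Slot Proof of the Performance Guarantee for Stochastic Geographical Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DGLB algorithm of Chen, Marques and Giannakis manages the workloads and batteries of a data-center network by a stochastic dual subgradient iteration. Their main theorem concerns a feasible system whose state is i.i.d. or a finite ergodic Markov chain. With the prescribed initialization and a stepsize $\mu$ above an explicit threshold, DGLB is feasible, and its average cost is within $\mu M\,\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$ of the optimum. Here $M$ bounds half the squared subgradient norm, and $\Delta T$ is a renewal interval. This paper gives a short, self-contained proof with the same threshold and the same constant. Per-slot problems are solved exactly, as in the original theorem, and queue stability is understood in the mean-rate sense. The proof adds to the quadratic Lyapunov function the expected dual excess accumulated before the chain reaches a fixed state. The bound then follows by summing three one-slot inequalities. No optimal stationary policy, strong duality, random horizon, or renewal limit theorem is needed.

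**Index Terms**—Data center, energy storage, stochastic dual subgradient, Lyapunov drift, Markov chain

## 1 Introduction

Networks of data centers (DCs) can reduce their energy bills by moving work between sites, postponing work, and storing energy. Queues and batteries couple these decisions across time, while future prices and demands are unknown. The distributed geographical load balancing (DGLB) algorithm of Chen, Marques and Giannakis [1] attaches a price to each queue and battery, and minimizes the priced cost in each slot. Their main result [1, Theorem 1] states that this rule is feasible and nearly optimal, even when the randomness is Markovian. Its cost bound is deferred to a supplement, and the proofs of its two battery lemmas are omitted.

For *i.i.d.* states, guarantees of this type follow from a one-slot drift calculation [2]. Urgaonkar et al. [3] adapted that calculation to finite batteries by shifting the charge level. However, it requires the current multiplier to be independent of the current state, which fails for a Markov chain.

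The closest earlier analysis for *Markovian* states is that of Huang and Neely [4]; see also [2, Sec. 4.9]. They sum the drift over the random interval between returns to a reference state. Qin et al. [5], [6] also use return times to extend storage guarantees to Markov chains. Working with cycles has a cost. In [4], one must compute the expected visits per cycle, convert a random horizon into a deterministic one, and treat the initial incomplete cycle separately.

A different tradition handles correlated noise by adding a correction to the Lyapunov function, often a solution of Poisson's equation. This idea is classical in stochastic approximation [7] and in queue stability [8], and recent uses include [9], [10]. The representation of such solutions as sums up to a hitting time is also classical [11]. The present paper applies this idea to the per-state dual function of [4]. Its contributions are as follows.

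C1) The cost bound of [1, Theorem 1] is derived from a single one-slot drift inequality. That inequality covers i.i.d. and finite irreducible Markov states, from any initial distribution, and also yields mean rate stability of the queues.

C2) The correction is built from the *uncentered* dual excess, for which weak duality supplies the needed inequality. Its weights are nonnegative and add up to a mean hitting time. This gives exactly the constant of [1].

C3) The whole theorem is proved without any lemma of [1]. For the batteries, one comparison with idling is enough. That step is the argument of [3], adapted to this model.

*Paper Outline.* Section 2 recalls the model, and Section 3 the problem and the algorithm. Section 4 proves the theorem and compares the proof with earlier ones. Section 5 concludes.

## 2 Modeling Preliminaries

The model is that of [1]. Indices $i$, $j$ and $q$ range over finitely many DCs, mapping nodes, and classes of delay-tolerant work.

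### 2.1 Per-Slot Constraints and Costs

The state $s$ of a slot consists of the buying and selling prices $\alpha_i^{\rm p},\alpha_i^{\rm s}$, the interactive arrivals $V_j$, the delay-tolerant arrivals $W_{j,q}$, and the renewable supplies $P_i^{\rm r}$. The cooling coefficients $e_i$ are constant or are included in $s$. The state obeys

$$\underline\alpha_i^{\rm s}\le\alpha_i^{\rm s}\le\alpha_i^{\rm p}\le\overline\alpha_i^{\rm p},\qquad 0\le W_{j,q}\le\overline W_{j,q}.$$

A decision $x$ specifies routed work $v_{i,j},\tilde w_{i,j,q}\ge0$, processed work $w_{i,q}\ge0$, loads $d_i$, and incentive prices $p_j$. It also specifies the generated, stored and purchased energies $P_i^{\rm g},P_i^{\rm b},P_i^{\rm m}$. The set $\mathcal X(s)$ of admissible decisions is given by [1, (16d)–(16k)]:

$$\textstyle\sum_i v_{i,j}=V_j-p_j/(2\kappa_j),\qquad 0\le p_j\le2\eta\kappa_jV_j,\tag{1a}$$

$$\textstyle v_{i,j}+\sum_q\tilde w_{i,j,q}\le B_{j,i},\qquad d_i=\sum_jv_{i,j}+\sum_qw_{i,q}\le M_iD_i,\tag{1b}$$

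$$0\le P_i^{\rm g}\le\overline P_i^{\rm g},\qquad \underline P_i^{\rm b}\le P_i^{\rm b}\le\overline P_i^{\rm b},\tag{1c}$$

$$P_i^{\rm m}+P_i^{\rm g}+P_i^{\rm r}=(1+e_i)P_i^{\rm it}(d_i)+P_i^{\rm b}.\tag{1d}$$

Here $\kappa_j$ and $\eta$ describe demand curtailment, $B_{j,i}$ is a bandwidth (zero for an absent link), $M_iD_i$ is a computing capacity, and $P_i^{\rm it}$ is the server power function. The charging limits satisfy $\underline P_i^{\rm b}<0<\overline P_i^{\rm b}$.

The cost [1, (15)] has the form

$$\Psi(x;s)=\sum_i\Big(G_i^{\rm e}(P_i^{\rm m})+G_i^{\rm b}(P_i^{\rm b})\Big)+\Psi^{\rm rest}(x;s),\tag{2}$$

where $\Psi^{\rm rest}$ involves no $P_i^{\rm m}$ or $P_i^{\rm b}$. The trading cost is

$$G_i^{\rm e}(z)=\alpha_i^{\rm p}\max\{z,0\}-\alpha_i^{\rm s}\max\{-z,0\},$$

so its difference quotients lie in $[\underline\alpha_i^{\rm s},\overline\alpha_i^{\rm p}]$. Those of the battery cost $G_i^{\rm b}$ on $[\underline P_i^{\rm b},\overline P_i^{\rm b}]$ lie between its extreme marginal costs $\partial\underline G_i^{\rm b}$ and $\partial\overline G_i^{\rm b}$.

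### 2.2 Queue and Battery Dynamics

Let $Y_t$ stack the mapping-node backlogs, the DC backlogs, and the battery levels $Y^{\rm b}_{i,t}$. Let $g(x;s)$ stack the corresponding net inputs

$$\textstyle W_{j,q}-\sum_i\tilde w_{i,j,q},\qquad \sum_j\tilde w_{i,j,q}-w_{i,q},\qquad P_i^{\rm b}.$$

Write $\mathcal K$ for the cone of vectors whose queue entries are nonnegative. The projection $\Pi$ onto $\mathcal K$ replaces negative queue entries by zero, and is nonexpansive in the Euclidean norm. With $g_t:=g(x_t;s_t)$ and $Y_0\in\mathcal K$ given, the dynamics are

$$Y_{t+1}=\Pi(Y_t+g_t).\tag{3}$$

Each queue entry of $g$ is a difference of two nonnegative numbers. Hence (1b) and (1c) give $\|g(x;s)\|^2\le2M$ on $\mathcal X(s)$, where $M$ is the constant of [1]:

$$\begin{aligned}M:={}&\frac12\sum_{j,q}\max\Big\{\overline W_{j,q},\sum_iB_{j,i}\Big\}^2+\frac12\sum_{i,q}\max\Big\{M_iD_i,\sum_jB_{j,i}\Big\}^2\\&+\frac12\sum_i\max\big\{\overline P_i^{\rm b},-\underline P_i^{\rm b}\big\}^2.\end{aligned}\tag{4}$$

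### 2.3 State Process

One of the following is assumed throughout.

- *I.i.d. case.* The $s_t$ are independent with common law $\pi$, and $\Delta T:=1$.
- *Markov case.* The $s_t$ form a finite irreducible Markov chain with transition matrix $\mathbf P$, stationary law $\pi$, and any initial law. A state $o$ is fixed arbitrarily, and $\Delta T$ is the return time from $o$ to $o$.

Write $\pi\varphi$ for the mean of a function $\varphi$ under $\pi$. Three textbook facts about finite irreducible chains will be used: $\pi$ is positive, the time averages of the laws of $s_t$ converge to $\pi$, and hitting times have finite moments.

As is implicit in [1], per-slot minima are attained by measurable decisions, and costs are integrable. Precisely, $|\Psi(x;s)|\le C(s)$ on $\mathcal X(s)$ for some $C$ with $\pi C<\infty$. Thus $\mathbb E|\Psi(x_t;s_t)|$ is bounded uniformly over slots and policies.

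## 3 Stochastic Load Balancing

A policy is a sequence of random decisions $x_t\in\mathcal X(s_t)$. The control problem [1, (16)] is

$$\Psi^*:=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\Psi(x_t;s_t)]\tag{5a}$$

$$\text{s.t.}\quad \underline Y_i^{\rm b}\le Y_{i,t}^{\rm b}\le\overline Y_i^{\rm b},\quad\forall i,t,\tag{5b}$$

$$\mathbb E\|Y_T\|/T\to0.\tag{5c}$$

As in [1], the problem is assumed feasible. In particular, (5b) holds at $t=0$.

Condition (5c) needs a comment. The queue constraint printed in [1, (16n)] asks that each backlog be finite in each slot, which (3) guarantees for every policy. It is used in [1] to conclude that long-run service rates cover arrival rates. Mean rate stability (5c) is the standard condition that expresses this [2]. Remark 1 treats a stronger notion.

### 3.1 Problem Relaxation

The relaxed problem [1, (18)] replaces (5b) and (5c) with conditions on $\bar g_T:=T^{-1}\sum_{t<T}\mathbb E[g_t]$. Its queue entries must have nonpositive upper limits, and its battery entries must tend to zero. Equivalently,

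$$\limsup_{T\to\infty}\lambda^\top\bar g_T\le0,\qquad\forall\lambda\in\mathcal K.\tag{6}$$

Let $\tilde\Psi^*$ be the infimum in (5a) subject to (6). By (3), $\sum_{t<T}g_t\le Y_T-Y_0$ entrywise, with equality in the battery entries. Therefore (5c) implies (6), and $-\infty<\tilde\Psi^*\le\Psi^*<\infty$.

### 3.2 Stochastic Dual Iteration

Given a stepsize $\mu>0$ and a fixed $\lambda_0\in\mathcal K$, DGLB performs

$$x_t\in\arg\min_{x\in\mathcal X(s_t)}\big\{\Psi(x;s_t)+\lambda_t^\top g(x;s_t)\big\},\tag{7a}$$

$$\lambda_{t+1}=\Pi(\lambda_t+\mu g_t).\tag{7b}$$

The distributed inner loop of [1] serves to compute (7a). As in [1, Theorem 1], this minimization is taken to be exact. Ties are broken by any measurable rule based on $s_0,\dots,s_t$. Thus each $\lambda_t$ is a bounded function of $s_0,\dots,s_{t-1}$, and all expectations below are finite.

From now on, $x_t$, $g_t$ and $\Psi_t:=\Psi(x_t;s_t)$ refer to DGLB.

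## 4 Performance Guarantees

The optimality gap is treated first, and feasibility second. The central object is the *dual excess*

$$f(\lambda,s):=\min_{x\in\mathcal X(s)}\big\{\Psi(x;s)+\lambda^\top g(x;s)\big\}-\tilde\Psi^*.\tag{8}$$

**Lemma 1.** *Each $f(\cdot,s)$ is $\sqrt{2M}$-Lipschitz, and $\pi f(\lambda,\cdot)\le0$ for every $\lambda\in\mathcal K$.*

**Proof.** The function $f(\cdot,s)$ is a minimum of affine functions whose gradients have norm at most $\sqrt{2M}$. This gives the first claim.

For the second, fix $\lambda\in\mathcal K$ and a policy $\{x'_t\}$ satisfying (6). By (8),

$$f(\lambda,s_t)\le\Psi(x_t';s_t)-\tilde\Psi^*+\lambda^\top g(x_t';s_t).$$

Take expectations, average over $t<T$, and let $T\to\infty$. The left side tends to $\pi f(\lambda,\cdot)$. By (6), this limit is at most the cost (5a) of the policy minus $\tilde\Psi^*$. Now take the infimum over such policies. □

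In the Markov case, let $H:=\min\{k\ge0:s_k=o\}$. For a function $\varphi$ of the state, define

$$(\mathbf N\varphi)(s):=\mathbb E\Big[\sum_{k=0}^{H-1}\varphi(s_k)\,\Big|\,s_0=s\Big],\qquad m(s):=\mathbb E[H\mid s_0=s].\tag{9}$$

Thus $\mathbf N$ is a nonnegative matrix with row sums $m(s)$. The next lemma is classical in substance [11], [12, Ch. 2]. Both parts follow directly from stationarity.

**Lemma 2.** *In the Markov case:*

*i) if $\pi\varphi\le0$, then $\varphi+\mathbf P\mathbf N\varphi\le\mathbf N\varphi$; and*

*ii) $1+2\pi m=\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$.*

**Proof.** i) Put $r:=\varphi+\mathbf P\mathbf N\varphi-\mathbf N\varphi$. Conditioning on the first step in (9) shows that $r(s)=0$ for $s\ne o$. Since $\pi\mathbf P=\pi$, it follows that $\pi(o)r(o)=\pi r=\pi\varphi\le0$.

ii) Start the chain from $\pi$. Then $H^+:=\min\{k\ge1:s_k=o\}$ has the same law as $H+1$. If $s_0\ne o$, then $H^+=H$. If $s_0=o$, then $H=0$ and $H^+$ is the return time. Hence

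$$\pi(o)\,\mathbb E[\Delta T^n]=\mathbb E[(H^+)^n-H^n]=\mathbb E[(H+1)^n-H^n].$$

The right side equals $1$ for $n=1$, and $1+2\pi m$ for $n=2$. Take the ratio. □

The cost bound now follows from a single drift inequality.

**Lemma 3.** *Under the assumptions of Sections 2 and 3, for any $\mu>0$ and $\lambda_0\in\mathcal K$, iteration (7) satisfies $\mathbb E\|\lambda_T\|^2=O(T)$ and*

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\Psi_t]\le\tilde\Psi^*+\mu M\frac{\mathbb E[\Delta T^2]}{\mathbb E[\Delta T]}.\tag{10}$$

**Proof.** In the Markov case, set $h(\lambda,\cdot):=\mathbf Nf(\lambda,\cdot)$. In the i.i.d. case, set $h:=0$ and $m:=0$, so that the identity in Lemma 2 ii) remains true. Define

$$L_t:=\frac{\|\lambda_t\|^2}{2\mu}+h(\lambda_t,s_t).$$

*The quadratic term.* Expand $\|\lambda_{t+1}\|^2\le\|\lambda_t+\mu g_t\|^2$. Since $x_t$ attains the minimum in (8),

$$\Psi_t-\tilde\Psi^*+\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2}{2\mu}\le f(\lambda_t,s_t)+\mu M.\tag{11a}$$

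*Advancing the state.* In the Markov case, condition on $s_0,\dots,s_t$ and apply Lemma 2 i) to $\varphi=f(\lambda_t,\cdot)$, as Lemma 1 permits. This gives

$$\mathbb E\big[f(\lambda_t,s_t)+h(\lambda_t,s_{t+1})\big]\le\mathbb E\big[h(\lambda_t,s_t)\big].\tag{11b}$$

In the i.i.d. case, (11b) follows from Lemma 1 because $s_t$ is independent of $\lambda_t$.

*Advancing the multiplier.* Since $\|\lambda_{t+1}-\lambda_t\|\le\mu\sqrt{2M}$, Lemma 1 gives $f(\lambda_{t+1},s)\le f(\lambda_t,s)+2\mu M$ for all $s$. Applying the nonnegative matrix $\mathbf N$ gives, on every sample path,

$$h(\lambda_{t+1},s_{t+1})\le h(\lambda_t,s_{t+1})+2\mu M\,m(s_{t+1}).\tag{11c}$$

In the i.i.d. case both sides are zero.

*Summation.* Adding (11a)–(11c) in expectation yields

$$\mathbb E\big[\Psi_t-\tilde\Psi^*+L_{t+1}-L_t\big]\le\mu M\big(1+2\,\mathbb E[m(s_{t+1})]\big).\tag{12}$$

There are finitely many functions $h(\cdot,s)$, and each is Lipschitz. The quadratic term therefore dominates: $L_T\ge\|\lambda_T\|^2/(4\mu)-c$ for a constant $c$ independent of $T$. Summing (12) over $t<T$ gives

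$$\sum_{t=0}^{T-1}\mathbb E[\Psi_t-\tilde\Psi^*]+\frac{\mathbb E\|\lambda_T\|^2}{4\mu}\le\mathbb E[L_0]+c+\mu M\sum_{t=1}^{T}\big(1+2\,\mathbb E[m(s_t)]\big).\tag{13}$$

After division by $T$, the right side tends to $\mu M(1+2\pi m)$. Dropping the squared norm and using Lemma 2 ii) proves (10). Since $\mathbb E[\Psi_t]$ is uniformly bounded below, (13) also gives $\mathbb E\|\lambda_T\|^2=O(T)$. □

It remains to keep the batteries within their limits. Put $\overline c_i:=\overline\alpha_i^{\rm p}+\partial\overline G_i^{\rm b}$ and $\underline c_i:=\underline\alpha_i^{\rm s}+\partial\underline G_i^{\rm b}$. The threshold and initialization of [1] are

$$\underline\mu:=\max_i\frac{\overline c_i-\underline c_i}{\overline Y_i^{\rm b}-\underline Y_i^{\rm b}+\underline P_i^{\rm b}-\overline P_i^{\rm b}},\tag{14}$$

$$\lambda_{i,0}^{\rm b}:=\mu\big(Y_{i,0}^{\rm b}-\underline Y_i^{\rm b}+\underline P_i^{\rm b}\big)-\overline c_i.\tag{15}$$

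The denominators in (14) are taken to be positive, as the threshold in [1] presupposes. The next argument follows [3, Lemma 2 and Theorem 1].

**Lemma 4.** *If $\mu\ge\underline\mu$ and (15) holds, then (7) satisfies (5b) on every sample path.*

**Proof.** Fix a battery and drop its indices. By (3) and (7b), relation (15) persists:

$$\lambda_t=\mu(Y_t-\underline Y+\underline P)-\overline c,\qquad\forall t.$$

Suppose that $Y_t\in[\underline Y,\overline Y]$, and let $b$ be the charge chosen in slot $t$, so that $Y_{t+1}=Y_t+b$. If $b=0$, the level stays in range.

Otherwise, replace $(P^{\rm b},P^{\rm m})$ by $(0,P^{\rm m}-b)$, which preserves (1). By (2), the objective in (7a) changes by $-(\sigma+\lambda_t)b$. Here $\sigma\in[\underline c,\overline c]$ is the sum of a difference quotient of $G^{\rm e}$ and one of $G^{\rm b}$. Optimality of $x_t$ forces $(\sigma+\lambda_t)b\le0$.

- If $b<0$, then $\lambda_t\ge-\overline c$, that is, $Y_t\ge\underline Y-\underline P$. Hence $\underline Y\le Y_{t+1}<Y_t$.
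- If $b>0$, then $\lambda_t\le-\underline c$. By (14), $Y_t\le\underline Y-\underline P+(\overline c-\underline c)/\mu\le\overline Y-\overline P$. Hence $Y_t<Y_{t+1}\le\overline Y$.

Induction on $t$ completes the proof. □

Lemmas 3 and 4 give the main theorem of [1].

**Theorem 1.** *Consider the model of Section 2, with i.i.d. or finite irreducible Markov states. Suppose that (5) is feasible and the denominators in (14) are positive. Run (7) with a positive stepsize $\mu\ge\underline\mu$, the battery initialization (15), and any nonnegative initial queue multipliers.*

*Then DGLB is feasible for (5): the battery limits hold on every sample path, all backlogs are finite, and $\mathbb E\|Y_T\|=O(\sqrt T)$. Moreover,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\Psi(x_t;s_t)]\le\Psi^*+\mu M\frac{\mathbb E[\Delta T^2]}{\mathbb E[\Delta T]},$$

*and the same bound holds with $\tilde\Psi^*$ in place of $\Psi^*$.*

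**Proof.** The cost bounds follow from Lemma 3 and $\tilde\Psi^*\le\Psi^*$. Constraints (1) hold by (7a), and (5b) holds by Lemma 4.

Finally, $Y_t$ and $\lambda_t/\mu$ are updated by the same nonexpansive map $y\mapsto\Pi(y+g_t)$. Thus $\|Y_T-\lambda_T/\mu\|\le\|Y_0-\lambda_0/\mu\|$. Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E\|Y_T\|=O(\sqrt T)$, which implies (5c). □

The upper limit covers the ordinary limit written in [1] whenever that limit exists. The comparison policies may even know the future, because Lemma 1 does not use causality.

**Remark 1 (Stronger stability).** A stricter queue constraint in (5) can only increase $\Psi^*$, so the cost bound is unaffected.

The order $\sqrt T$ cannot be improved under the stated assumptions. Feed one link of bandwidth $1$ with i.i.d. arrivals equal to $0$ or $2$ with equal probability. Under every policy, the backlog dominates a reflected symmetric random walk.

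With slack, the same proof bounds the time-average expected backlog. Let $\ell(\lambda)$ be the sum of the queue entries of $\lambda$. Suppose that some policy satisfies (6) with right side $-\epsilon\ell(\lambda)$, where $\epsilon>0$. The proof of Lemma 1 then shows that $f+\epsilon\ell-c_0$ has nonpositive $\pi$-mean on $\mathcal K$ for some constant $c_0$. Build $h$ from this Lipschitz function, and add $\epsilon\ell(\lambda_t)-c_0$ to both sides of (11a). Then (11b) holds for the new function, and (11c) holds with a different constant. Summation gives $\sum_{t<T}\mathbb E[\ell(\lambda_t)]=O(T)$, and hence the same bound for the backlogs.

**Remark 2 (Comparison with earlier proofs).** I have not seen the supplement of [1], so the comparison is with the complete Markov analysis in [4]. That paper also allows countable state spaces, under a slackness assumption. Inequality (11a) and the two properties in Lemma 1 appear there. The differences are as follows.

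D1) In [4], the dual bound is deduced from a zero-duality-gap theorem, proved by convexification and Carathéodory's theorem. The analyses in [1], [3] invoke an optimal stationary policy. Lemma 1 only averages the definition of a minimum.

D2) In [4], the drift is accumulated over a return cycle and evaluated with a cited formula for the expected visits per cycle. Here that step becomes (11b) and (11c), and the facts about the chain reduce to the few lines of Lemma 2. Leaving $f$ uncentered matters: the customary subtraction of $\pi f(\lambda,\cdot)$ would double the direct estimate in (11c).

D3) In [4], a variance estimate converts the random horizon into a deterministic one, and a further argument handles other initial states. Both steps disappear, because (13) holds for every deterministic $T$ and every initial law. Stability is read from the same inequality.

## 5 Conclusion

The feasibility and near-optimality theorem for DGLB was proved for i.i.d. and finite irreducible Markov states, with the original threshold and constant, and with mean rate stable queues. A hitting-time correction to the quadratic Lyapunov function reduced the Markov case to a one-slot calculation. The calculation also explains the constant. The usual quadratic drift contributes $\mu M$, and correlation contributes $2\mu M$ times the stationary mean time to reach the reference state.

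## References

[1] T. Chen, A. G. Marques, and G. B. Giannakis, "DGLB: Distributed stochastic geographical load balancing over cloud networks," *IEEE Trans. Parallel Distrib. Syst.*, 2017, doi: 10.1109/TPDS.2016.2636210.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011, pp. 221–232; arXiv:1103.3099.

[4] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[5] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789, 2014.

[6] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Control of generalized energy storage networks," arXiv:1504.05661, 2015.

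[7] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[8] R. Buche and H. J. Kushner, "Control of mobile communication systems with time-varying channels via stability methods," *IEEE Trans. Autom. Control*, vol. 49, no. 11, 2004.

[9] D. Hurtado-Lange and I. Grosof, "Markov modulated JSQ in heavy traffic via the Poisson equation," arXiv:2603.00387, 2026.

[10] X. Liu, Z. Xie, and S. Zhang, "Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift," arXiv:2605.07104, 2026.

[11] P. W. Glynn and S. P. Meyn, "A Liapounov bound for solutions of the Poisson equation," *Ann. Probab.*, vol. 24, no. 2, pp. 916–931, 1996.

[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
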